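# LOWER LOSS BY LOSING CONTROL: A SHARP TRADE-OFF FOR ON-POLICY JEPA MODELS OF LINEAR-GAUSSIAN SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A joint-embedding predictive architecture (JEPA) with a trainable target suppresses variables that are mostly unpredictable, and successful regulation removes the predictable part of a variable. We show that this conflict bounds the control performance of a model trained on its own planner's data. We study a fully actuated linear system with Gaussian noise and a fixed, attainable latent goal. The planner minimises latent distance plus a quadratic action cost, using exact predictions. For norm-preserving passive dynamics and fixed state dimension, a normalised prediction error $\nu$ on the planner's stationary data forces a mean squared goal error of order at least $\nu^{-1/3}$. This holds for every encoder of polynomial growth, uniformly in the latent dimension, action cost and discount factor. With a covariance penalty or population SIGReg at weight $\lambda$, stationarity of training with respect to the latent scale forces $\nu=O(\lambda)$. An explicit injective encoder attains the exponent $1/3$ with a one-step planner. For optimal linear encoders with that planner and a covariance penalty of weight $\lambda\le1/4$, the cost tends to exactly $1/(2\lambda)$ times the optimum as actions become free. With a stop-gradient target and an invertible linear encoder, it tends to the optimum.

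## 1 INTRODUCTION

A well-regulated variable looks like noise. A controller cancels the deviations that it can foresee, and the unforeseeable ones remain (Åström, 1970). This matters for JEPA world models such as LeWorldModel, which train an encoder to make its own future output predictable and then plan by distance in that output (Maes et al., 2026).

Anonymous (2026) shows that gradients through the prediction target attenuate a factor according to its innovation fraction $q$, the share of its variance that history and actions cannot predict. For a linear encoder, independent factors and a covariance penalty of weight $\lambda$, the factor is discarded when $q\ge2\lambda$. That analysis uses random actions, so the goal plays no part in the selection. Its experiments show that lower prediction error can coincide with worse planning. They leave open whether a better encoder could always avoid this conflict.

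We show that none can when the model regulates a weakly damped system and learns from its own stationary behaviour. Feedback lowers a variable's total variance and leaves its innovation variance unchanged. The planner therefore pushes the variables that it controls towards the retention threshold. A nonlinear encoder has many ways to resist this effect: it can flatten where the data lie, amplify rare events, or create slow features through the behaviour that it induces. We determine how much these options can achieve.

All results concern a fully actuated linear-Gaussian system, one attainable latent goal, exact predictions for planning and a quadratic action cost. There are three contributions:

- **A lower bound for general encoders** (§2). Normalised on-policy prediction error $\nu$ forces regulation cost of order $\nu^{-1/3}$ in fixed state dimension, up to the level set by passive damping. The bound holds for every discount factor. A trainable target turns it into a floor of order $\lambda^{-1/3}$.
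- **A matching construction** (§3). An injective Lipschitz encoder attains this order for an integrator with a one-step planner. Its planning cost is necessarily non-convex.
- **The exact floor for optimal linear encoders** (§4). With a covariance penalty, weak damping, a one-step planner and cheap actions, every direction settles just inside the retention threshold. Detaching the target removes the floor.

## 2 How prediction error constrains regulation

**Setting.** The state $x_t\in\mathbb R^n$ evolves as

$$x_{t+1}=m_t+w_t,\qquad m_t=Ax_t+a_t,\qquad w_t\sim\mathcal N(0,I),\tag{1}$$

where $w_t$ is independent of the past and the singular values of $A$ lie in $[\rho,1]$. We call $m_t$ the *aim point*. The goal is the origin, and the *regulation cost* is $s=\mathbb E\|x_t\|^2/n$. Its minimum is $1$, attained by $a_t=-Ax_t$.

An encoder is a Borel map $\phi:\mathbb R^n\to\mathbb R^D$ of at most polynomial growth, which includes any rendering of the state. Write $z_t=\phi(x_t)$. The exact prediction of the next latent is $\psi(m_t)$, where $\psi(m)=\mathbb E\phi(m+w)$. The goal embedding is $z_g=\psi(0)$, the latent predicted when the agent aims at the goal. It equals $\phi(0)$ for linear or odd encoders. Given an action cost $r>0$, put

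$$U(m)=\|\psi(m)-z_g\|^2/r .$$

The planner minimises $\mathbb E\sum_t\beta^t\big(U(m_t)+\|a_t\|^2\big)$ for a discount $\beta\in[0,1)$. Its value satisfies the Bellman equation for non-negative costs (Bertsekas & Shreve, 1978),

$$V(x)=\min_m\big\{U(m)+\|m-Ax\|^2+\beta\,\mathbb EV(m+w)\big\},\tag{2}$$

and $m_t=m(x_t)$ is a Borel choice of minimiser. The case $\beta=0$ is the *one-step planner*. A *closed loop* is a stationary process generated by this planner in which $x_t$ and $z_t$ have finite second moments.

A predictor $P$ reads the context $c_t=(z_{\le t},a_{\le t})$. It has *normalised error at most $\nu$* on a closed loop if

$$\mathbb E\|P(c_t)-z_{t+1}\|^2\le\nu\operatorname{Var}z,\qquad \operatorname{Var}z=\operatorname{tr}\operatorname{Cov}z_t .$$

Appendix A contains all proofs.

**Proposition 1 (Prediction error and regulation cost).** *Suppose that some predictor has normalised error at most $\nu\in(0,1)$ on a closed loop.*

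*(a) For every encoder, $D$, $r$ and $\beta$,*

$$s\;\ge\;\frac1{100}\min\left\{\Big(\frac{1-\nu}{n\nu}\Big)^{1/3},\ \frac1{1-\rho}\right\},\tag{3}$$

*where the second term is infinite if $\rho=1$.*

*(b) If $\beta=0$ and $U$ is convex, equation 3 holds without the cube root.*

The second term is needed because $A=\rho I$ has cost $1/(1-\rho^2)$ with no control. The first term comes from a chain of three constraints. A tightly regulated state requires sustained action. An optimal planner sustains action only if the predicted latent varies with the aim point. That same variation exposes the latent to process noise, which produces prediction error. The action cost cancels from the resulting inequality.

**Training on the closed loop.** Hold the data of a closed loop fixed and consider the objective of Anonymous (2026),

$$\mathcal L=\tfrac1D\mathbb E\|P(c_t)-z_{t+1}\|^2+\lambda\,\mathcal R(\mathbb P_z).\tag{4}$$

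Dilate the latent by a factor $\sigma$ about its mean, and conjugate the predictor by the same dilation. Call the model *balanced* if $d\mathcal L/d\sigma=0$ at $\sigma=1$. Suppose the encoder ends in an affine layer and the predictor begins and ends in affine layers. Dilation is then a smooth path in parameter space, so every stationary point of equation 4 is balanced.

We consider two regularisers. For the covariance penalty $\mathcal R=\|\operatorname{Cov}z-I\|_F^2/D$, set $\kappa=2$. Population SIGReg (Balestriero & LeCun, 2025), averaged over projections, is

$$\mathcal R=\int\big|\mathbb Ee^{i\omega^\top z}-e^{-\|\omega\|^2/2}\big|^2\,\Lambda(d\omega)$$

for a finite rotation-invariant measure $\Lambda$ with finite second moment. For it, set $\kappa=2\int\|\omega\|^2\Lambda(d\omega)$.

**Corollary 1 (The floor created by a trainable target).** *For either regulariser, a model that is balanced on its own closed loop has normalised error at most $\kappa\lambda$. If $\kappa\lambda<1$, Prop. 1 therefore applies with $\nu=\kappa\lambda$.*

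No global optimality is needed. For $\rho=1$ and fixed $n$, the cost of every balanced closed loop diverges as $\lambda\to0$, whatever the capacity of the encoder.

## 3 An encoder that attains the cube root

A linear encoder of a scalar state has normalised error at least $1/s$. Together with Prop. 1(b), this suggests that the cube root might be a weakness of the proof. The next result shows that it is the correct order.

**Proposition 2 (Optimality of the exponent).** *There are absolute constants $C,\nu_0>0$ such that the following hold for $A=I$, $\beta=0$ and every $n$.*

*(a) For each $\nu\in(0,\nu_0]$, there is an odd, injective, Lipschitz encoder with $D=2n$ and a closed loop with $r=1$, on which the optimal predictor has normalised error at most $\nu$ and $s\le C\nu^{-1/3}$.*

*(b) For each $\lambda\in(0,\nu_0]$, rescaling such an encoder and choosing $r$ accordingly gives a balanced closed loop for the covariance penalty with $s\le C\lambda^{-1/3}$.*

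Because the encoder is injective, a predictor acting on the latent can supply the planner's exact predictions.

In one dimension, the construction gives $U$ a narrow well at the goal and two wide, shallower wells at distance of order $d$. In the wide wells the latent has size of order $d$, and its sign records which well is occupied. A drift of order $1/d$ confines the state there. The drift is the product of the goal residual and the encoder's slope, so a slope of order $d^{-2}$ suffices. The latent then has innovation variance $O(d^{-4})$ and total variance of order $d^2$. This gives $\nu=O(d^{-6})$ at cost $s=O(d^2)$.

The difficulty is that the goal is the global minimum of $U$, so a Gibbs law would concentrate there. Discrete time breaks this rule. Escape from the narrow well takes a single noise jump, whereas escape from a wide well requires overcoming a sustained drift. The first is exponentially more likely, and the stationary law avoids the goal.

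## 4 Linear encoders: equilibrium, detachment and replay

In this section $\phi(x)=Wx$, $D=n$, $\beta=0$, and $\mathcal R$ is the covariance penalty. Write $\tau=1/(2\lambda)$ and $\Sigma=\operatorname{Cov}x_t$. An *equilibrium* is a closed loop on whose data $W$ minimises equation 4 among linear encoders, each paired with its optimal predictor. A *detached equilibrium* is a closed loop with invertible $W$ and an optimal predictor at which the stop-gradient update vanishes.

**Proposition 3 (Equilibrium at the retention threshold).** *Let $\lambda\le1/4$, $1-\rho^2<2\lambda$ and $0<r<1$.*

*(a) An equilibrium exists. Every equilibrium satisfies*

$$\tau I\prec\Sigma\preceq\frac{\tau}{1-r}\,I,\qquad 0\prec\operatorname{Cov}z\preceq rI.\tag{5}$$

*(b) A detached equilibrium exists. Every detached equilibrium satisfies $I\preceq\Sigma\preceq(1-r/2)^{-1}I$.*

*(c) If $r\le1/3$, the encoder of an equilibrium, padded with zeros, minimises equation 4 on its own data among all encoders, for every $D\ge n$.*

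The matrix $A$ need not be normal, so independent factors are not assumed. An eigendirection of $\Sigma$ with variance $s_i$ has innovation fraction $q_i=1/s_i$. Equation 5 places every $q_i$ in $[2\lambda(1-r),2\lambda)$, immediately below the threshold of Anonymous (2026). The state is exactly decodable, yet its latent variance is at most $r$ in every direction.

Cheaper actions thus make the encoder shrink, and the cost stays above $\tau$. As $r\to0$, the ratio of the costs with trainable and detached targets tends to $1/(2\lambda)$. At $\lambda=0.09$ this is about $5.6$.

Keeping all earlier data does not remove the floor, even if the process never reaches equilibrium.

**Proposition 4 (Uniform replay).** *Let $A=\rho I$ with $0<1-\rho^2<2\lambda<1$, and let $r>0$. Round 1 collects stationary data with zero actions. Each later round fits an optimal linear encoder to the equally weighted data of all earlier rounds, then collects stationary data with its planner. The costs $s_1,s_2,\dots$ of the rounds satisfy*

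$$\frac1k\sum_{j\le k}s_j\ge\tau-\frac{\tau-1}{k}\qquad\text{for every }k.$$

## 5 Related work

The closest work is Anonymous (2026), whose objective, gradient decomposition and retained-variance formula we build on. JEPAs are known to favour slow features and to omit unpredictable ones (Sobal et al., 2022; Pendharkar, 2026). Kang et al. (2026) show that linear JEPAs with SIGReg learn an inverse-covariance metric at small noise, which can leave positive planning regret under exact prediction. Toso et al. (2026) show that prediction with an anti-collapse regulariser need not preserve the information required for stabilisation. Other studies find that prediction error is an unreliable guide to control (Lambert et al., 2020; You et al., 2026). These results show that low error can coexist with poor control. Proposition 1 gives a setting in which it forces poor control for every encoder, and Prop. 2 identifies the rate.

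The conflict between regulation and learning is classical. Minimum-variance control leaves only innovations in its output (Åström, 1970), and our $q_i=1/s_i$ is the performance index of Harris (1989). Adaptive controllers can lose excitation and burst (Anderson, 1985), or move towards a critical point by removing the structure from which they learn (Patzelt & Pawelzik, 2011). Those effects concern estimation. Our floor persists with unlimited data and exact dynamics, because training changes the cost that the planner minimises. Our equilibria are performatively stable points in the sense of Perdomo et al. (2020). Shi et al. (2026) study self-confirming traps associated with superposition in reinforcement learning.

The proofs use a Gaussian variance lower bound (Cacoullos, 1982) and a discrete Landau-type interpolation argument (cf. Kallman & Rota, 1970). The idea that escape kinetics can reverse the occupation of two wells goes back to Landauer (1975).

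## 6 Discussion and limitations

On a regulator's own data, a large normalised prediction error can be a sign of success: the best controller makes the next state independent of the past. A trainable target with weak regularisation cannot remain in that situation without collapsing. In the linear model, a detached target can.

The results require stationary on-policy data and one goal. Varied goals, continued exploration or a frozen encoder fall outside them. The planner has exact predictions and a quadratic action cost, and so differs from the sampling planners used in benchmarks. The constant in equation 3 is not optimised, and the bound is informative only when $n\nu$ is very small. We do not claim to explain the offline measurements of Anonymous (2026).

Sharpness is proved in $\nu$ for the one-step planner, not in $n$ or for each discount. The encoder of Prop. 2 is balanced, but we do not claim that it minimises equation 4. Proposition 3(c) gives globally optimal encoders with cost of order $1/\lambda$. Whether every globally optimal encoder incurs that larger order on its own closed loop remains open.

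## A PROOFS

Write $\mathbb E_t$ for expectation given $x_{\le t}$, and let $\mathcal I=\mathbb E\|z_{t+1}-\psi(m_t)\|^2$ be the latent innovation. Since $\psi(m_t)=\mathbb E_tz_{t+1}$, every predictor has mean squared error at least $\mathcal I$.

**Proposition 1.** Put

$$S=ns,\quad\delta=1-\rho,\quad\alpha=\mathbb E\|a_t\|,\quad\eta=\tfrac12\mathbb E\|\nabla U(m_t)\|,\quad\bar U=\mathbb EU(m_t).$$

Stationarity gives $S=\mathbb E\|m_t\|^2+n$, so $s\ge1$. We may assume $\delta s\le1/100$, since otherwise both claims hold. Polar decomposition gives an orthogonal $O$ with $\|A-O\|\le\delta$ and $\|O-\beta A\|\le1-\beta+\delta$.

*Step 1: the latent cost is bounded.* Always aiming at the origin shows that $0\le V(x)\le\|x\|^2+\beta n/(1-\beta)$. Taking stationary expectations in equation 2 gives

$$\bar U+\mathbb E\|a_t\|^2=(1-\beta)\,\mathbb EV(x_t)\le(1-\beta)S+n.\tag{6}$$

*Step 2: a cost gradient produces prediction error.* The map $\psi$ is smooth, with Jacobian $J\psi(m)=\mathbb E[\phi(m+w)w^\top]$. The coordinates of $w$ are orthonormal and centred, so Bessel's inequality gives

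$$\|J\psi(m)\|_F^2\le\mathbb E\|\phi(m+w)-\psi(m)\|^2 .$$

Since $\tfrac12\nabla U=(J\psi)^\top(\psi-z_g)/r$, Cauchy–Schwarz yields $\eta^2\le\bar U\mathcal I/r$. Also $\operatorname{Var}z=\mathcal I+\operatorname{Var}\psi(m_t)\le\mathcal I+r\bar U$, so the hypothesis implies $\mathcal I\le\nu(\mathcal I+r\bar U)$. Therefore

$$\frac{1-\nu}{\nu}\,\eta^2\le\bar U^2.\tag{7}$$

*Step 3: regulation requires action.* The function $h(x)=(2S+\|x\|^2)^{1/2}$ is radial and 1-Lipschitz, and its Laplacian satisfies $\Delta h\ge2nS/h^3$. Stationarity and the identity $m_t=Ox_t+(A-O)x_t+a_t$ give

$$\alpha+\delta\sqrt S\ \ge\ \mathbb Eh(m_t+w_t)-\mathbb Eh(m_t)=\frac12\int_0^1\mathbb E\,\Delta h(m_t+\sqrt y\,w_t)\,dy\ \ge\ \frac{nS}{(3S)^{3/2}} .$$

The last step is Jensen's inequality with $\mathbb E\|m_t+\sqrt y\,w_t\|^2\le S$. Since $3^{-3/2}-0.01>0.18$,

$$\alpha\ge0.18\,\sqrt S/s.\tag{8}$$

*Step 4: action requires a cost gradient.* By equation 2, $V(x)-\|Ax\|^2$ is a finite infimum of affine functions, and hence concave. Thus $V$ is locally Lipschitz and differentiable almost everywhere.

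Write $a(x)=m(x)-Ax$. The function $y\mapsto V(y)-\|m(x)-Ay\|^2$ is maximised at $y=x$, so $\nabla V(x)=-2A^\top a(x)$ wherever the gradient exists. Because $\|a(x)\|^2\le V(x)$, this gradient grows at most linearly, and we may differentiate $\mathbb EV(m+w)$ under the expectation. The first-order condition in equation 2 becomes

$$a_t-\beta A^\top\mathbb E_ta_{t+1}=-\tfrac12\nabla U(m_t).\tag{9}$$

Taking expected norms gives $\eta\ge(1-\beta)\alpha$. It follows that

$$\mathbb E\|\mathbb E_ta_{t+1}-Oa_t\|\le\eta+(1-\beta+\delta)\alpha\le2\eta+\delta\alpha .$$

By telescoping and the tower property, $\mathbb E\|\mathbb E_ta_{t+j}-O^ja_t\|\le j(2\eta+\delta\alpha)$. Iterating equation 1 for $N$ steps gives

$$\mathbb E_tm_{t+N}-O^Nm_t=\sum_{j=1}^NO^{N-j}\,\mathbb E_t\big[a_{t+j}+(A-O)x_{t+j}\big].$$

The left side has expected norm at most $2\sqrt S$. Replacing each $\mathbb E_ta_{t+j}$ by $O^ja_t$ turns the action terms into $NO^Na_t$. Dividing by $N$, we obtain

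$$\alpha\le\frac{2\sqrt S}{N}+\delta\sqrt S+\frac{N+1}{2}(2\eta+\delta\alpha).$$

Take $N=\lceil25s\rceil$, so that $N+1\le27s$. Then $0.865\,\alpha\le0.09\sqrt S/s+27s\eta$, and equation 8 gives

$$\eta\ge\frac{\sqrt S}{420\,s^2}>0.\tag{10}$$

(a) Equation 10 gives $n\le420\,\eta s\sqrt S$. Equation 8 and $\eta\ge(1-\beta)\alpha$ give $(1-\beta)S\le6\,\eta s\sqrt S$. Hence $\bar U\le426\,\eta s\sqrt S$ by equation 6. Substituting in equation 7 and cancelling $\eta^2$ gives

$$\frac{1-\nu}{\nu}\le426^2ns^3\le10^6ns^3 .$$

(b) For $\beta=0$, equation 9 gives $\nabla U(m_t)=-2a_t$ and $\eta=\alpha$. Convexity and $U(0)=0$ imply $U(m_t)\le-2a_t^\top m_t$. Expanding

$$\mathbb E\|m_t-a_t\|^2=\mathbb E\|Ax_t\|^2\le\mathbb E\|m_t\|^2+n$$

then shows that $\bar U\le n$. Equations 7 and 8 give $(1-\nu)/\nu\le n^2/\alpha^2\le31\,ns$. □

**Scope.** Part (a) also holds for any goal embedding with $\|\psi(0)-z_g\|^2\le rn$. Such an embedding adds at most $n$ to the right side of equation 6 and replaces $426$ by $846$.

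**Corollary 1.** Dilation multiplies the prediction term by $\sigma^2$. Writing $\mathcal R'$ for the derivative at $\sigma=1$, balance gives

$$\mathbb E\|P(c_t)-z_{t+1}\|^2=-\tfrac12\lambda D\,\mathcal R'.$$

It suffices to show that $-D\mathcal R'\le2\kappa\operatorname{Var}z$. Let $Z=\operatorname{Cov}z$. For the covariance penalty, $-D\mathcal R'=4\operatorname{tr}(Z-Z^2)\le4\operatorname{Var}z$.

For SIGReg, put $y=\omega^\top(z-\mathbb Ez)$. The derivative of the characteristic function has modulus $|\mathbb E[y(e^{iy}-1)]|\le\omega^\top Z\omega$. Two characteristic functions differ by at most $2$, so

$$|\mathcal R'|\le4\int\omega^\top Z\omega\,\Lambda(d\omega)=2\kappa\operatorname{Var}z/D,$$

using rotation invariance. The same estimates near $\sigma=1$ justify differentiation under the integral. □

**Proposition 2.** It suffices to prove (a) for $n=1$. Applying the encoder to each coordinate separates the planner, and independent copies have the same $s$ and normalised error.

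We choose a small absolute constant $\epsilon\le10^{-4}$ below, and take $d$ sufficiently large in terms of $\epsilon$. Constants $C$ depend on neither parameter. Constants $C_\epsilon$ depend only on $\epsilon$.

*Step 1: the encoder.* Let $b$ be the odd increasing solution of

$$b(0)=0,\qquad b'=\epsilon k,\qquad k=\min(K,1),\qquad K=b^2+d^{-2}.$$

Set $B(u)=2\int_0^ub$ and $f=(d^2/16+B)^{1/2}$. The function $B$ is even and convex, with $B(u)\le\epsilon u^2$. We use three facts.

(i) We have $|b|k\le K$, hence $|K'|\le2\epsilon K$. A shift of the argument by $y$ therefore changes $K$ and $k$ by a factor of at most $e^{2\epsilon|y|}$.

(ii) Comparing derivatives gives $b^2\le\epsilon B$. Thus $f'=b/f$ satisfies $f'^2\le\min(\epsilon,16b^2/d^2)\le\epsilon k$ and $|f'/f|\le\epsilon$. Also $ff''=b'-f'^2\in[0,\epsilon k]$. With (i), this gives $|f''(v+y)|\le\epsilon e^{3\epsilon|y|}k(v)/f(v)$.

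(iii) While $K\le1$, we have $b(u)=d^{-1}\tan(\epsilon u/d)$ and $B=\epsilon^{-1}\log(1+d^2b^2)$. Beyond that range $b'=\epsilon$. Hence $|u|\le(2d+|b(u)|)/\epsilon$ for all $u$.

Define $\ell>0$ by $f(\ell)=d$. Facts (ii) and (iii) give $75d\le\ell\le3d/\epsilon$ and $f(y-\ell)\le d+\sqrt\epsilon\,|y|$. The encoder is

$$\phi(x)=\tanh(x)\,\big(f(|x|-\ell),\ d^{-3}\big).$$

It is odd and Lipschitz, and its second coordinate is injective. With $r=1$, the planner minimises $\|\psi(m)\|^2+(m-x)^2$. Choose the largest minimiser for $x>0$ and extend this choice to an odd function.

*Step 2: the planner.* Call $x$ *central* if $|x|\le1.1d$, and *outer* otherwise. Comparison with $m=0$ shows that $|m|\le2|x|$ for every $x$. For outer $x>0$, comparison with $m=x$ gives

$$|m-x|\le\|\psi(x)\|\le d+\sqrt\epsilon\,x+1 .$$

Hence $m\ge d/20$, and $m\to\infty$ as $x\to\infty$.

For such $x$, put $u=x-\ell$, $v=m-\ell$ and $\chi(v)=\mathbb Ef(v+w)$. Splitting according to whether $|w|\le m/2$ gives

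$$\big(\mathbb E|\phi_1(m+w)-f(v+w)|^2\big)^{1/2}\le C(d+m)e^{-m}.\tag{11}$$

This bounds $|\psi_1(m)-\chi(v)|$. By the formula $\psi'(m)=\mathbb E[w\,\phi(m+w)]$, it also bounds $|\psi_1'(m)-\chi'(v)|$. Since $m\ge d/20$ and $|\psi_2\psi_2'|\le d^{-6}$, we obtain

$$|\psi(m)^\top\psi'(m)-\chi(v)\chi'(v)|\le2d^{-6}\le\epsilon k(v).$$

By (ii) and Taylor's theorem, $|\chi-f|$ and $|\chi'-f'|$ are at most $C\epsilon k/f$. Therefore $|\chi\chi'-b|\le C\epsilon k$. The planner's first-order condition, $x-m=\psi(m)^\top\psi'(m)$, now reads

$$u=v+b(v)+e,\qquad|e|\le C\epsilon\,k(v).\tag{12}$$

Negative outer states are treated by symmetry, with $v=|m|-\ell$.

*Step 3: drift from outer states.* Let $\theta=4/5$ and define

$$g(x)=\exp\big(\theta B(\max(|x|,1.1d)-\ell)\big)\ge1,\qquad\mathcal Tg(x)=\mathbb Eg(m(x)+w).$$

Since $B$ increases with the absolute value of its argument, $g(y)\le e^{\theta B(y-\ell)}$ for all real $y$.

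Take an outer $x>0$ and evaluate $b,k,K$ at $v$. By (i),

$$B(v+w)=B(v)+2bw+R,\qquad0\le R\le\epsilon w^2\min(1,ke^{2\epsilon|w|}).$$

We claim that

$$\log\mathbb Ee^{\theta(2bw+R)}\le2\theta^2b^2+C\epsilon K.\tag{13}$$

If $K\ge1$, use $R\le\epsilon w^2$. The resulting Gaussian integral equals $(1-2\theta\epsilon)^{-1/2}\exp\big(2\theta^2b^2/(1-2\theta\epsilon)\big)$, which gives the claim. If $K<1$, then $|b|<1$ and $e^{\theta R}\le1+\epsilon kw^2e^{2\epsilon|w|+\epsilon w^2}$. The expectation is then at most $e^{2\theta^2b^2}+C\epsilon k$, which also gives the claim.

Convexity, equation 12 and (i) give $B(u)\ge B(v)+2b^2-C\epsilon K$. With equation 13,

$$\log(\mathcal Tg/g)\le-2\theta(1-\theta)b^2+C\epsilon K=-0.32\,b^2+C\epsilon K .$$

Fix $\epsilon$ so that this last $C\epsilon$ is at most $0.07$. Then

$$\mathcal Tg\le g\,\exp\big(-(b^2-d^{-2})/4\big).\tag{14}$$

If $b^2\ge2d^{-2}$, this gives $g-\mathcal Tg\ge\mathcal Tg\,(e^{b^2/8}-1)\ge b^2/8$. Otherwise $B(v)\le\epsilon^{-1}\log3$ by (iii). Equation 13 then gives $\mathcal Tg\le C_\epsilon$, and equation 14 gives $\mathcal Tg-g\le C_\epsilon d^{-2}$. In both cases,

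$$\mathcal Tg-g\le-b(v)^2/8+C_\epsilon d^{-2}\qquad\text{at outer states}.\tag{15}$$

*Step 4: drift from central states.* Here $g$ equals the constant $G=\exp(\theta B(1.1d-\ell))$. By (ii), $f(1.1d-\ell)\ge0.989d$. Thus $B(1.1d-\ell)\ge0.9d^2$ and $G\ge e^{0.72d^2}$. Convexity and $B(0)=0$ give

$$B(1.15d-\ell)\le(1-0.05\,d/\ell)\,B(1.1d-\ell).$$

Since $\ell\le3d/\epsilon$, it follows for large $d$ that $g(y)\le G/2$ whenever $1.15d\le|y|\le\ell$.

Now let $y=m+w$, where $|m|\le2.2d<\ell$. If $|y|>\ell$, then $|y|-\ell\le|w|$ and so $g(y)\le e^{\epsilon w^2}$. In all cases,

$$g(y)\le G-\tfrac G2\,\mathbf 1\{|y|\ge1.15d\}+e^{\epsilon w^2}.$$

Moreover $\Pr(|y|\ge1.15d)\ge\Pr(w\ge1.15d)\ge e^{-2d^2/3}$ for large $d$, because $1.15^2/2<2/3$. Since $0.72-2/3>1/20$,

$$\mathcal Tg-g\le-e^{d^2/20}\qquad\text{at central states}.\tag{16}$$

*Step 5: the stationary law.* We use Harris' theorem in the following form (Hairer & Mattingly, 2011). Suppose that $g\ge0$ satisfies $\mathcal Tg\le g/2+L$ for some finite $L$. Suppose also that, on each sublevel set of $g$, the transition laws dominate a common non-zero measure. Then there is a unique invariant probability law, and $g$ is integrable under it.

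The first condition follows from equations 14–16, since $b(v)\to\infty$ as $|x|\to\infty$. The second holds because the sublevel sets are bounded, $|m|\le2|x|$, and the noise is Gaussian. By uniqueness, the invariant law is symmetric. Integrating equations 15 and 16 against it gives

$$\mathbb E\big[b(v)^2\,\mathbf 1_{\rm outer}\big]\le C_\epsilon d^{-2},\qquad\Pr(\text{central})\le C_\epsilon e^{-d^2/20}.\tag{17}$$

*Step 6: cost and prediction error.* By (iii), $|m|\le\ell+(2d+|b(v)|)/\epsilon$ at outer states. At central states $|m|\le2.2d$. Equation 17 therefore gives $s=1+\mathbb Em^2\le C_\epsilon d^2$.

By symmetry $\mathbb Ez=0$. Outer states have probability at least $1/2$ and satisfy $|\phi_1|\ge d/5$, so $\operatorname{Var}z\ge d^2/50$.

The Gaussian Poincaré inequality and facts (i) and (ii) give

$$\operatorname{Var}f(v+w)\le\mathbb Ef'(v+w)^2\le Cd^{-2}K(v).$$

By equation 11 and $|\phi_2|\le d^{-3}$, the conditional variance of the next latent obeys the same bound at outer states. At central states it is at most $Cd^2$. Equation 17 now gives $\mathcal I\le C_\epsilon d^{-4}$.

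The encoder is injective, so the optimal predictor has error exactly $\mathcal I$. Its normalised error is at most $C_\epsilon d^{-6}$. Choosing $d$ to make this bound equal to $\nu$ proves (a).

For (b), take $\nu=\lambda$ and let $Z=\operatorname{Cov}z$. On the same data, the encoder $\sigma\phi$ has $D\mathcal L=\sigma^2\mathcal I+\lambda\|\sigma^2Z-I\|_F^2$. This is minimised at

$$\sigma^2=\frac{2\lambda\operatorname{tr}Z-\mathcal I}{2\lambda\operatorname{tr}Z^2}>0 .$$

Taking $r=\sigma^2$ leaves $U$, and hence the closed loop, unchanged. The rescaled model is balanced on it. □

**Proposition 3.** Put $M=W^\top W$ and $X=\Sigma^{1/2}M\Sigma^{1/2}$. Then $\mathcal I=\operatorname{tr}M$, and $X$ has the same spectrum as $\operatorname{Cov}z$. Hence

$$n\mathcal L\ \ge\ \operatorname{tr}(X\Sigma^{-1})+\lambda\|X-I\|_F^2=\lambda\|X-(I-\tau\Sigma^{-1})\|_F^2+\text{const},\tag{18}$$

with equality when $W$ is invertible. Invertible matrices are dense, so the two sides have the same infimum. Every minimiser therefore has $X=(I-\tau\Sigma^{-1})_+$, the matrix form of the retained-variance formula of Anonymous (2026). Equivalently,

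$$M=\mu(\Sigma),\qquad\mu(y)=y^{-1}(1-\tau/y)_+ .\tag{19}$$

Conversely, an invertible $W$ satisfying equation 19 is a minimiser.

The planner chooses $m_t=\Gamma Ax_t$, where $\Gamma=(I+M/r)^{-1}$ commutes with $\Sigma$. Stationarity gives

$$\Sigma=I+\Gamma A\Sigma A^\top\Gamma.\tag{20}$$

(a) Suppose that the least eigenvalue $y$ of $\Sigma$ is at most $\tau$. Then $\Gamma$ fixes a corresponding unit eigenvector, and equation 20 gives $y\ge1+\rho^2y$. This contradicts $(1-\rho^2)\tau<1$. Thus $\Sigma\succ\tau I$ and $W$ is invertible. Also $\|\Gamma A\|<1$, so $\mathbb Ex_t=0$ and $s=\operatorname{tr}\Sigma/n$.

For the largest eigenvalue $y$, equation 20 gives $y\le1+y\,(1+\mu(y)/r)^{-2}$. Since $(1+\mu/r)^2\ge1+2\mu/r$, this implies

$$2\mu(y)(y-1)\le r.\tag{21}$$

As $y>\tau\ge2$, we have $2(y-1)/y\ge1$, and so $1-\tau/y\le r$. This proves equation 5.

For existence, fix $R>\tau/(1-r)$ and consider the compact convex set $I\preceq\Sigma\preceq RI$. Map $\Sigma$ to the right side of equation 20, computed with $M=\mu(\Sigma)$, and truncate its eigenvalues at $R$. This map is continuous and preserves the set, so it has a fixed point by Brouwer's theorem. The largest eigenvalue of the fixed point still satisfies equation 21. It is therefore below $R$, and the truncation is inactive. The lower bound above then shows that $M$ is invertible. The encoder $W=M^{1/2}$ and the law $\mathcal N(0,\Sigma)$ form an equilibrium.

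(b) For invertible $W$, the residual $Ww_t$ is centred and independent of the past. The detached prediction gradient therefore vanishes, as in Proposition 1 of Anonymous (2026). The penalty gradient is proportional to $(W\Sigma W^\top-I)W\Sigma$, which vanishes exactly when $M=\Sigma^{-1}$. With $\mu(y)=1/y$, equation 21 gives $y\le(1-r/2)^{-1}$. The same fixed-point argument proves existence.

(c) The equilibrium data are Gaussian, since $\|\Gamma A\|<1$. In the eigenbasis of $\Sigma$, the pairs $(m_{t,i},x_{t+1,i})$ are independent. Their squared correlations are $1-q_i$, where $q_i\ge q:=(1-r)/\tau$. By Mehler's formula, a normalised Hermite polynomial with multi-index $j$ has innovation $1-\prod_i(1-q_i)^{j_i}$, and distinct polynomials have orthogonal residuals. For degree at least two, the innovation is at least

$$q(2-q)\ge\tfrac32(1-r)/\tau\ge2\lambda .$$

Decompose any square-integrable encoder into its mean, a linear part $W'x$ and a higher-degree part. Let the last two have covariances $Z_1$ and $Z_2$. Then

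$$\mathcal I\ge\operatorname{tr}(W'^\top W')+2\lambda\operatorname{tr}Z_2,\qquad\|Z_1+Z_2-I\|_F^2\ge\|Z_1-I\|_F^2-2\operatorname{tr}Z_2 .$$

Thus $D\mathcal L$ is at least the right side of equation 18 for $W'$, plus $\lambda(D-n)$. The padded equilibrium encoder attains the minimum of this bound. □

**Proposition 4.** Equation 19 depends on the data only through their covariance. By induction, round $j$ has mean zero and covariance $s_jI$ with $s_j\ge1$. Put $\Delta_k=\sum_{j\le k}(s_j-\tau)$. Since $s_1=1/(1-\rho^2)>\tau$, we have $\Delta_1>0$.

If $\Delta_k\le0$, the pooled covariance is at most $\tau I$, so the fitted encoder is zero. Its planner takes no action, which gives $s_{k+1}=s_1$ and $\Delta_{k+1}>\Delta_k$. If $\Delta_k>0$, then $\Delta_{k+1}>1-\tau$. By induction, $\Delta_k\ge1-\tau$ for every $k$. □
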